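# A Sharp Log-Concavity Threshold for Arbitrary Moves in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective graphical model is the law of the clique tables of a sample from a decomposable graphical model, assumed here to have positive parameters. The Gibbs sampler of Sheldon and Dietterich adds a random multiple of a move to these tables. For their degree-one and degree-two moves, they proved that the multiple has a log-concave distribution. We treat all moves. If a move changes $k$ cliques, log-concavity holds at distance at least $k/2$ from both ends of the range, whatever the degree and the population size. When state spaces are unrestricted, this threshold is exact for every junction tree with $k$ cliques and nonempty separators. Without observation noise there are $O(\sqrt k)$ modes, and this order is attained. If the separator entries of the move are $0$ or $\pm1$, as they are for the original moves, the multiple is a shifted sum of independent Bernoulli variables.

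## 1 Introduction

Data about a population often arrive as a few tables of counts. Collective graphical models (CGMs) [1] allow inference from such data without reconstructing the individuals. The Gibbs sampler of [1] holds a table for each clique of a junction tree, picks a move $\mathbf z$, and replaces the tables $\mathbf n$ by $\mathbf n+\delta\mathbf z$ for a random integer $\delta$. The range of $\delta$ can be as long as the population size $M$. The step is nevertheless cheap, because the law $p(\delta)$ is log-concave [1, Theorem 4].

That theorem covers two kinds of moves, which suffice when the observed margins are decomposable. Other observations can require moves with arbitrarily large entries [2], and for general moves the conclusion is false. Take a star with a binary hub, five binary leaves and uniform parameters. Let every edge table be $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, with rows indexed by the hub, and let the move be $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ on every edge. Then $p(\pm1)/p(0)=6^4/4^5>1$.

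We improve the theorem in three ways.

- For a class of moves containing the original ones, we strengthen log-concavity to real-rootedness (Theorem 1).
- For arbitrary moves, we find the exact distance from the ends of the range beyond which log-concavity must hold (Theorem 2). This gives a fast, exact Gibbs step along every move.
- In the absence of noise, we determine the largest possible number of modes up to a constant factor (Theorem 3).

**Related work.** The closest result is [1, Theorem 4], and we borrow its device of pairing separators with cliques. We know of no later extension of it to other moves. Sheldon et al. [3] obtain a convex objective after replacing factorials by Stirling's approximation; the convexity behind our Lemma 1 is of the same kind. Liu et al. [4] derive a Gaussian approximation for large populations. Akagi et al. [5] keep the factorials and, on paths, treat the objective as a difference of discrete convex functions.

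For a single $2\times2$ table without noise, Theorem 1 is known [6]; see [7] for consequences of real-rootedness. Bounding real zeros with Chebyshev polynomials and Jensen's formula, as we do in Section 5, is familiar from work on polynomials with restricted coefficients [8].

## 2 Problem setup and results

Let $\mathcal C$ be a decomposable collection of cliques, none contained in another. Fix a junction tree, and let $\mathcal S$ list its separators, one per edge. A *configuration* is a family of real tables $\mathbf n=(n_C)_{C\in\mathcal C}$ in which adjacent cliques have the same marginal $n_S$ on their separator.

Draw $M$ independent individuals from a distribution that factors over $\mathcal C$ and has positive marginals $\mu_C,\mu_S$. Their clique tables form a nonnegative integer configuration of total $M$, with law [1]

$$
\Pr(\mathbf n)=M!\prod_{C\in\mathcal C}\prod_i\frac{\mu_C(i)^{n_C(i)}}{n_C(i)!}\ \prod_{S\in\mathcal S}\prod_j\frac{n_S(j)!}{\mu_S(j)^{n_S(j)}}. \tag{1}
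$$

A *move* is any nonzero integer configuration $\mathbf z$ of total zero. The cliques with $z_C\neq0$ and the edges with $z_S\ne0$ form a forest. The *span* of $\mathbf z$ is the largest number of cliques in a component of this forest. It is at most the number of cliques that the move changes.

The integers $\delta$ with $\mathbf n+\delta\mathbf z\ge0$ form a finite interval. We shift $\mathbf n$ so that this *range* is $\{0,\dots,N\}$, where $N\le M$, and put

$$p(\delta)\propto\Pr(\mathbf n+\delta\mathbf z).$$

If $\mathbf z$ preserves the exactly observed margins, decomposable or not, then $p$ is the law from which a Gibbs step draws. Noisy observations multiply $p$ by a likelihood, which we include only where stated.

The *depth* of $\delta$ is $\min(\delta,N-\delta)$. For $0<\delta<N$, we say that $p$ is log-concave at $\delta$ if $p(\delta)^2\ge p(\delta-1)p(\delta+1)$.

**Theorem 1.** *Suppose every $z_S$, $S\in\mathcal S$, has entries in $\{0,\pm1\}$. Then $\sum_\delta p(\delta)x^\delta$ has only real zeros. Hence $p$ is the law of a sum of $N$ independent Bernoulli variables, and*

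$$p(\delta)^2\ge\Big(1+\frac1\delta\Big)\Big(1+\frac1{N-\delta}\Big)p(\delta-1)p(\delta+1)\qquad(0<\delta<N).$$

*This remains true given independent noisy observations of entries $n$ of the clique tables or their marginals, if each is Poisson with mean $\alpha n+\beta$, where $\alpha,\beta>0$, or Gaussian with mean $n$ and fixed variance.*

The moves of [1] satisfy the hypothesis, by Lemma S.1 of its supplement. So Theorem 1 contains [1, Theorem 4].

**Theorem 2.**

*(a) For every move of span $k$, the law $p$ is log-concave at every point of depth at least $k/2$.*

*(b) Take any junction tree with $k$ cliques and nonempty separators, and any integer $1\le t<k/2$. There are finite state spaces, a configuration and a move of span $k$ for which log-concavity fails at a point of depth $t$.*

*(c) With factorials extended by the Gamma function, $\log\Pr$ is jointly concave on the real configurations of total $M$ whose clique entries are all at least $|\mathcal C|/2$.*

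**Corollary 1.** *For every move of span $k$, one can sample $p$ exactly with an expected $O(k+\log M)$ evaluations of its unnormalized weights. The same holds if $p$ is multiplied by a positive log-concave likelihood.*

The *number of modes* of $p$ is the largest $m$ for which the range contains points $\delta_1<\gamma_1<\delta_2<\dots<\gamma_{m-1}<\delta_m$ with $p(\gamma_i)<\min\{p(\delta_i),p(\delta_{i+1})\}$ for all $i$.

**Theorem 3.** *There are absolute constants $K,c>0$ such that the following hold without observation noise.*

*(a) For every move of span $k$, the law $p$ has at most $K\sqrt k$ modes.*

*(b) If $2\le N\le c\sqrt k$, every strict ordering of $p(0),\dots,p(N)$ occurs for some CGM on a star with $k$ binary leaves, some configuration, and some move of span $k$. The move can be chosen with clique entries in $\{0,\pm1\}$ and separator entries in $\{\pm1,\pm2\}$.*

An alternating ordering in (b) gives at least $N/2$ modes, so (a) has the right order. Part (b) also shows how much changes when the separator entries in Theorem 1 are allowed to reach two.

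Throughout, a cell is *active* if its entry $z$ in the move is nonzero. We write $\sum^{\pm}$ for the sum over active clique cells minus the sum over active separator cells. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3 Real zeros (Theorem 1)

We use a classical theorem of Laguerre (see [9]). Call a function a *multiplier* if it is a product of positive constants and functions of the forms

$$c^{x},\qquad x+c,\qquad 1/\Gamma(x+c),\qquad e^{-cx^2}\qquad(c>0).$$

If $\Phi$ is a multiplier and a real polynomial $\sum_{j=0}^N a_jx^j$ has only real zeros, then so does $\sum_j\Phi(j)a_jx^j$. By reversing coefficients, so does $\sum_j\Phi(N-j)a_jx^j$.

*Proof of Theorem 1.* Let $u(\delta)$ be the product of the factorial terms of (1), evaluated at $\mathbf n+\delta\mathbf z$, that come from cells with $z>0$. We claim that $\delta!\,u(\delta)$ is a multiplier.

For a clique cell with count $n$ and entry $z>0$, Gauss's multiplication formula gives

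$$(n+\delta z)!\ \propto\ z^{z\delta}\prod_{l=1}^{z}\Gamma\Big(\delta+\frac{n+l}{z}\Big).$$

One of these factors is $(\delta+\lfloor n/z\rfloor)!$, which we call the *principal factor* of the cell. The reciprocal of each factor is a multiplier.

Since $-1$ is outside the range, some clique cell has $0\le n<z$. Its principal factor is $\delta!$. Root the junction tree at its clique.

Now take a separator cell with entry $1$ and count $b$. Among the cells of the child clique that marginalize to it, choose one with $z>0$. Its count satisfies $n\le b$, so

$$\frac{(\delta+b)!}{(\delta+\lfloor n/z\rfloor)!}$$

is a possibly empty product of terms $\delta+c$ with $c\ge1$. The chosen cells are distinct, and none belongs to the root. Thus all separator factorials are absorbed without using the factor $\delta!$, which proves the claim.

Apply the same argument to the cells with $z<0$, using the variable $N-\delta$ and choosing a new root. The parameters $\mu$ contribute a geometric factor. Therefore

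$$p(\delta)=\binom N\delta\Phi_1(\delta)\Phi_2(N-\delta)$$

for multipliers $\Phi_1,\Phi_2$. Laguerre's theorem, applied to $(1+x)^N$, shows that the zeros are real.

The zeros are negative because the coefficients are positive. So the polynomial is a product of Bernoulli generating functions, and the displayed inequality is Newton's inequality.

Finally, an observed count is affine in $\delta$ and nonnegative on the range. Each of the stated likelihoods is therefore a multiplier in $\delta$ or in $N-\delta$. ∎

## 4 Log-concavity (Theorem 2)

The proof rests on two lemmas. The first shows that, for suitable homogeneous functions of a cell, the cliques outweigh the separators by a fraction $1/k$. The second will bound the cost of replacing factorials by such a function.

### 4.1 Comparing cliques with separators

**Lemma 1.** *Let $\mathbf n\ge0$ and $\mathbf z\neq0$ be real configurations, with $\mathbf z$ of span $k$. Let $F$ be nonnegative, nonincreasing and convex on a half-line $[\rho_0,\infty)$ that contains $n/|z|$ for every active clique cell. Give each active cell the weight $|z|F(n/|z|)$, and let $Y$ be the total weight of the clique cells. Then the separator cells have total weight at most $(1-1/k)Y$.*

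*Consequently, if $g$ is at most the weight on separator cells and at least $\theta$ times the weight on clique cells, then*

$$\textstyle\sum^\pm g\ \ge\ (\theta-1+1/k)\,Y.$$

*Proof of Lemma 1.* Take an active separator cell $(n,z)$. Let $(n_i,z_i)$ be the active cells of one adjacent clique that marginalize to it, and put $a=\sum|z_i|$. Then $a\ge|z|$ and $\sum n_i\le n$. Convexity and monotonicity give

$$\sum_i|z_i|F(n_i/|z_i|)\ \ge\ aF\Big(\sum_i n_i/a\Big)\ \ge\ |z|F(n/|z|).$$

So a separator weighs no more than either adjacent clique.

Root each component of the forest of $\mathbf z$ at its heaviest clique, and pair each separator with its child clique. The root is unpaired and carries at least a fraction $1/k$ of the clique weight of its component. Summing over components gives the first assertion, and the second follows. ∎

### 4.2 The threshold

For $\rho\ge1$, define

$$F_0(\rho)=\int_{\rho-1}^{\rho}\log(1+1/u)\,du .$$

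This function is positive, decreasing and convex.

**Lemma 2.** *For all $\rho\ge1$,*

$$\Big(1-\frac1{2\rho}\Big)F_0(\rho)\ \le\ \log\Big(1+\frac1\rho\Big)\ <\ \Big(1-\frac1{2\rho+1}\Big)F_0(\rho).$$

*Proof of Lemma 2.* Put $y=1/\rho$. Then $F_0(\rho)=\eta(y)/y$, where

$$\eta(y)=(1+y)\log(1+y)+(1-y)\log(1-y)=\sum_{j\ge1}\frac{y^{2j}}{j(2j-1)}.$$

For $y<1$, the left inequality follows from

$$
\begin{aligned}
2y\log(1+y)-(2-y)\eta(y)&=-(1-y)\Big[2\log(1-y^2)+y\log\frac{1+y}{1-y}\Big]\\
&=(1-y)\sum_{j\ge1}\Big(\frac2j-\frac2{2j-1}\Big)y^{2j}\ \ge\ 0.
\end{aligned}
$$

It extends to $y=1$ by continuity.

The function $(2+y)\log(1+y)$ has value $0$ and slope $2$ at the origin. Its second derivative is $y/(1+y)^2\le y$. Hence

$$y(2+y)\log(1+y)\le2y^2+y^4/6<2\eta(y),$$

which is the right inequality. ∎

*Proof of Theorem 2.* (a) For integers $1\le a\le n$, let

$$\varphi(n,a)=\log\frac{(n+a)!\,(n-a)!}{n!^2}=\sum_{j=1}^a\log\Big(1+\frac a{n-a+j}\Big).$$

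The parameters cancel in a second difference, so

$$\log\frac{p(\delta)^2}{p(\delta-1)p(\delta+1)}={\sum}^{\pm}\varphi(n+\delta z,|z|). \tag{2}$$

The summands of $\varphi$ decrease in $j$. Comparing with the last summand and with the integral gives

$$a\log(1+a/n)\ \le\ \varphi(n,a)\ \le\ aF_0(n/a). \tag{3}$$

If $\delta$ has depth $t$, then $\delta\pm t$ are in the range, so every cell satisfies $n+\delta z\ge t|z|$. By (3) and Lemma 2, we may apply Lemma 1 at $\mathbf n+\delta\mathbf z$ with $F=F_0$ and $\theta=1-1/(2t)$. Thus (2) is at least $(1/k-1/(2t))Y$, which is nonnegative for $t\ge k/2$.

(b) First choose positive rational weights $w_v$ on the variables that sum to one on every clique. To do so, start with equal weights on a root clique and proceed outward. At a new clique $C$, the separator $S$ is a proper subset of the parent, so $w(S)<1$. Divide $1-w(S)$ among the variables of $C\setminus S$. There is at least one such variable, and none has appeared earlier, by the running intersection property.

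Let $A\to\infty$ through integers for which every $A^{w_v}$ is an integer. Give variable $v$ the state space $\{+,-\}\times\{1,\dots,A^{w_v}\}$. On each clique, let $z$ be $1$ on cells with all signs $+$, be $-1$ on cells with all signs $-$, and be $0$ elsewhere.

Since a separator $S$ is nonempty, both adjacent cliques induce the same table on it. This table has $2A^{w(S)}$ active cells, with entries $\pm a_S$, where $a_S=A^{1-w(S)}\to\infty$. So $\mathbf z$ is a move of span $k$.

The tables $t|z_C|$ form a configuration that lies at depth $t$ in a range with $N=2t$. At this point, (2) divided by $2A$ equals

$$k\log(1+1/t)-\sum_{S\in\mathcal S}\frac{\varphi(ta_S,a_S)}{a_S}.$$

Each term of the sum is a Riemann sum of a monotone integrable function, and converges to $F_0(t)$. The limit is therefore $k\log(1+1/t)-(k-1)F_0(t)$. It is negative by Lemma 2, because $k\ge2t+1$.

(c) The second derivative of $-\log\Pr$ in a real direction $\mathbf z$ is $\sum^\pm z^2\psi'(n+1)$, where $\psi'(x+1)=\sum_{j\ge1}(x+j)^{-2}$. The rectangle and trapezoid rules give

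$$\frac1x-\frac1{2x^2}\le\psi'(x+1)\le\frac1x\qquad(x>0).$$

Suppose $\mathbf z$ has span $k$ and all active clique cells have count at least $\tau>0$. Lemma 1 with $F(\rho)=1/\rho$ yields

$${\sum}^\pm z^2\psi'(n+1)\ \ge\ \Big(\frac1k-\frac1{2\tau}\Big)\sum_{\text{active clique cells}}\frac{z^2}{n}. \tag{4}$$

Take $\tau=|\mathcal C|/2$. ∎

### 4.3 Sampling along a move

*Proof of Corollary 1.* We use a standard rejection envelope for log-concave sequences (compare [10]). At most $k+1$ points have depth less than $k/2$. Evaluate their weights and use these as the envelope there.

The remaining points, if any, form an interval on which $p$ is log-concave, also after multiplication by a log-concave likelihood. Find a maximizer $\delta^*$ on this interval by bisection. By another bisection, find the least $r\ge1$ such that $\delta^*+r$ leaves the interval or $p(\delta^*+r)\le p(\delta^*)/2$. Within the interval,

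$$p(\delta^*+j)\le2^{-\lfloor j/r\rfloor}p(\delta^*)\qquad(j\ge0).$$

This envelope has mass at most $2rp(\delta^*)$, while the points with $0\le j<r$ have mass at least $rp(\delta^*)/2$. Treat the left side in the same way. A proposal from the combined envelope is then accepted with probability at least $1/8$. ∎

## 5 Modes (Theorem 3)

### 5.1 The upper bound

Extend $p$ to $[0,N]$ by the Gamma function, and put $\kappa=(-\log p)''$. Many modes force many zeros of $\kappa$, so we begin by bounding the zeros.

**Lemma 3.** *If $1\le h\le\min(N,k)/2$, the sum of the zeros of $\kappa$ in $[1,h]$ is $O(k+h\log k)$.*

*Proof of Lemma 3.* For an active cell put $\rho=(n+hz)/|z|$ and $\sigma=\operatorname{sign}z$. Counts are nonnegative on $[0,2h]$, so $\rho\ge h$. We have

$$\kappa(h+u)={\sum}^\pm\sum_{j\ge1}\Big(\rho+\frac j{|z|}+\sigma u\Big)^{-2}, \tag{5}$$

and this expression is analytic on the complex disc $|u|\le h$. Let $X$ be the sum of $|z|/\rho$ over active clique cells. By Lemma 1, the same sum over separator cells is at most $X$.

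*Step 1: an upper bound on a disc.* Put $h'=h-\tfrac12$. For $|u|\le h'$, a cell contributes at most $|z|/(\rho-h')\le2h|z|/\rho$ to (5) in absolute value. Hence

$$|\kappa(h+u)|\le4hX\le2kX\qquad(|u|\le h'). \tag{6}$$

*Step 2: a lower bound at one point.* Let $d$ be the least odd integer with $R:=dh\ge28k$. Then $R\le29k$. With $T_d$ the Chebyshev polynomial, define the even polynomials

$$Q(v)=\Big(\frac{T_d(v)}{d\,v}\Big)^4,\qquad E(y)=y^{-2}\int_0^y vQ(v)\,\mathrm dv=\sum_l e_ly^l.$$

The polynomial $E$ has degree less than $4d$, and $\sum|e_l|\le3^{4d}$. From $|T_d(\sin\vartheta)|=|\sin d\vartheta|$ we get

$$0\le Q(v)\le\min\{1,(dv)^{-4}\}\ \text{ on }[0,1],\qquad Q(v)\ge(2/\pi)^4>\tfrac17\ \text{ on }[0,1/d].$$

For $\rho\ge h$, put

$$W(\rho)=\frac{E(h/\rho)}{\rho^2}=\frac1{h^2}\int_0^{h/\rho}vQ(v)\,\mathrm dv,\qquad F(\rho)=\int_\rho^\infty W.$$

The function $W$ is decreasing, and the bounds on $Q$ give

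$$\tfrac1{14}\max(\rho,R)^{-2}\le W(\rho)\le\max(\rho,R)^{-2}.$$

Thus $F$ is positive, decreasing and convex, and

$$F(\rho)\ge\frac1{14\max(\rho,R)}\ge\frac1{14d\rho},\qquad \frac{W(\rho)}{F(\rho)}\le\frac{14}R\le\frac1{2k}. \tag{7}$$

Consider the linear functional $\Lambda f=\sum_l e_lh^lf^{(l)}(0)/(l+1)!$. Since $E$ is even, $\Lambda$ sends $u\mapsto(\rho+\sigma u)^{-2}$ to $W(\rho)$ for either sign $\sigma$. It therefore sends a cell's term in (5) to

$$g=\sum_{j\ge1}W(\rho+j/|z|).$$

Monotonicity of $W$, the bound $|z|\ge1$ and (7) give

$$|z|F(\rho)\ \ge\ g\ \ge\ |z|F(\rho)-W(\rho)\ \ge\ \Big(1-\frac1{2k}\Big)|z|F(\rho).$$

By Lemma 1 and (7), $\Lambda[\kappa(h+\cdot)]\ge X/(28kd)$. On the other hand, Cauchy's estimates give $|\Lambda f|\le12^{4d}\max_{|u|=h/4}|f(u)|$. So some $u_0$ with $|u_0|=h/4$ satisfies

$$|\kappa(h+u_0)|\ge e^{-O(d)}X/k. \tag{8}$$

*Step 3: counting zeros.* Put $\zeta_0=u_0/h'$, so that $|\zeta_0|\le\frac12$. A zero $x\in[1,h]$ corresponds to the real point $\zeta=(x-h)/h'$, with $1-|\zeta|\ge x/(2h)$. Its Blaschke factor satisfies

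$$\Big|\frac{\zeta_0-\zeta}{1-\zeta\zeta_0}\Big|^2=1-\frac{(1-|\zeta_0|^2)(1-\zeta^2)}{|1-\zeta\zeta_0|^2}\le1-\frac{1-|\zeta|}3\le e^{-x/(6h)}.$$

Divide out these factors and apply the maximum principle with (6). This gives

$$|\kappa(h+u_0)|\le2kX\exp\Big(-\frac1{12h}\sum x\Big),$$

where the sum is over the zeros in $[1,h]$. By (8), $\sum x=O(dh+h\log k)=O(k+h\log k)$. ∎

*Proof of Theorem 3(a).* Suppose $p$ has $m$ modes, witnessed by points $\delta_i,\gamma_i$. Then $\kappa$ is negative somewhere in $(\delta_i,\delta_{i+1})$ and positive somewhere in $(\gamma_i,\gamma_{i+1})$. So it vanishes in each of the intervals $(\delta_1,\delta_3),(\delta_3,\delta_5),\dots$.

This gives $\lfloor(m-1)/2\rfloor$ zeros, with an integer strictly between any two. After reversing the move if necessary, at least half of them lie in $(0,N/2]$. Call these $x_1<\dots<x_J$, and note that $x_j>j-1$.

By (4), $\kappa$ is positive at depth greater than $k/2$. Hence $x_J\le H:=\min(N,k)/2$. If $H<1$, then $J\le1$. Otherwise we apply Lemma 3 twice.

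- With $h=\min(H,k^{3/4})$, the $x_j\le h$ have sum $O(k)$. Since $x_j>j-1$, there are $O(\sqrt k)$ of them.
- With $h=H$, the remaining $x_j$ have sum $O(k\log k)$. Each exceeds $k^{3/4}$, so there are $O(k^{1/4}\log k)$ of them.

Thus $m\le4J+2=O(\sqrt k)$. ∎

### 5.2 The lower bound

Consider the star with $k$ binary leaves and the same table on every edge. Each state of the hub indexes a row of two cells. For an integer $b\ge0$, let $\ell(\delta)$ be either $b+\delta$ or $b+N-\delta$. We use two kinds of rows: a *single row* has counts $(\ell(\delta),0)$, and a *double row* has counts $(\ell(\delta),\ell(\delta))$.

There are $k$ cliques and $k-1$ separators, so these rows contribute to (2), respectively,

$$\log\frac{\ell+1}{\ell}\qquad\text{and}\qquad(k+1)\log\frac{\ell+1}{\ell}-(k-1)\log\frac{\ell+1/2}{\ell-1/2}. \tag{9}$$

We regard these as vectors indexed by $\delta=1,\dots,N-1$.

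**Lemma 4.** *There is an absolute constant $c>0$ such that, if $2\le N\le c\sqrt k$, every vector of $\mathbb R^{N-1}$ is a finite nonnegative combination of the vectors (9).*

*Proof of Lemma 4.* Let $k\ge2$, and suppose the cone generated by (9) is not the whole space. Then some $\nu\ne0$ has nonnegative inner product with all its generators. We show that $k=O(N^2)$. Define

$$U(\xi)=\sum_{\delta=1}^{N-1}\nu_\delta\log\frac{\xi+\delta-N/2+1/2}{\xi+\delta-N/2-1/2}.$$

This function is analytic for $|\xi|>(N-1)/2$ and vanishes at infinity. It is not identically zero, because the largest $\delta$ with $\nu_\delta\neq0$ gives a pole of $U'$.

At the *grid points* $\xi=b+(N+1)/2$, the vectors (9) give

$$U(\xi)\ge0,\qquad U(\xi-\tfrac12)\le\Big(1+\frac2{k-1}\Big)U(\xi). \tag{10}$$

The rows with $\ell=b+N-\delta$ give the same inequalities for the function $-U(-\xi)$.

*Step 1: growth.* Let $B\ge N$, to be fixed below, and put $y=B/\xi$. Scale $\nu$ so that $\max|U|=1$ over $y\in[-\frac14,\frac14]$. We have $dU/dy=P/D$, where $P$ is a real polynomial of degree less than $N$ and

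$$D(y)=\prod_{j=1}^N(1-s_jy),\qquad s_j\in[-\tfrac12,\tfrac12].$$

In particular, $2^{-N}\le|D|\le2^N$ on the unit disc.

Let $P^*$ be the maximum of $|P|$ on $[-\frac14,\frac14]$. Markov's inequality gives $|P'|\le4N^2P^*$ there. So $|P|\ge P^*/2$ on a subinterval of length $1/(8N^2)$, and integrating $P/D$ over it yields $P^*\le32N^22^N$. Bernstein's bound on the growth of a polynomial off an interval gives $|P|\le9^NP^*$ on the unit disc. Since $U$ vanishes at $y=0$,

$$|U|\le e^{K_0N}\qquad(|y|\le1),$$

where $K_0\ge1$ is absolute and independent of $B$.

*Step 2: damping.* Put $G=Ue^{-6K_0Ny^2}$. The maximum of $|G|$ over $y\in[-1,1]$ is at least $e^{-3K_0N/8}$. For real $y$ with $\frac12\le|y|\le1$, we have $|G|\le e^{-K_0N/2}$. So the maximum is attained at some $y^*$ with $0<|y^*|<\frac12$.

Replacing $U(\xi)$ by $-U(-\xi)$ if necessary, we may assume that $\xi^*=B/y^*>2B$. Rescale $G$ by a positive constant so that this maximum is $1$. Then $|G|\le e^{K_1N}$ on the unit disc, with $K_1=8K_0$. The damping factor is positive and increasing in $\xi>0$, so $G$ also satisfies (10).

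In the upper half-disc, the harmonic function $\frac2\pi\arg\frac{1+y}{1-y}$ equals $0$ on the diameter and $1$ on the arc. It is at most $3\operatorname{Im}y$ when $|y|\le\frac23$. Comparing $\log|G|$ with $K_1N$ times this function, and arguing likewise in the lower half-disc, we obtain

$$|G|\le\exp(3K_1N|\operatorname{Im}y|)\qquad(|y|\le\tfrac23). \tag{11}$$

Set $B=3K_1N/\varepsilon$, where $\varepsilon\in(0,\frac14)$ is a small absolute constant. From now on we regard $G$ as a function of $\xi$. By (11),

$$|G(\xi)|\le e^{\varepsilon|\operatorname{Im}\xi|}\qquad(\operatorname{Re}\xi\ge3B/2). \tag{12}$$

The disc of radius $1/\varepsilon$ about $\xi^*$ lies in this half-plane. Schwarz's lemma inside that disc, and (12) outside it, give

$$|G(\xi)-G(\xi^*)|\le4\varepsilon|\xi-\xi^*|e^{\varepsilon|\operatorname{Im}\xi|}\qquad(\operatorname{Re}\xi\ge3B/2). \tag{13}$$

Since $G\ge0$ at the grid point nearest to $\xi^*$, it follows that $G(\xi^*)=+1$. Schwarz's lemma on $|y|\le1/N$, together with (11), also gives

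$$|G(\xi)|\le e^{3K_1}NB/|\xi|\qquad(|\xi|\ge NB). \tag{14}$$

*Step 3: summation.* Put

$$I(x)=\int_{-\infty}^{\infty}\frac{G(x+iv)}{\cosh2\pi v}\,dv,$$

and note that $\int dv/\cosh2\pi v=\frac12$. Choose $a$ with $|a-\xi^*|\le\frac12$ such that $a+\frac34$ is a grid point. By (13), $I(a)=\frac12+O(\varepsilon)$. We fix $\varepsilon$ small enough that this forces $I(a)\ge\frac14$. Let $L=\lceil4e^{3K_1}NB\rceil=O(N^2)$. By (14), $|I(a+L)|\le\frac18$.

Integrate $G(\xi)/\cos2\pi(\xi-a)$ around the strip $a\le\operatorname{Re}\xi\le a+L$. The horizontal parts vanish at infinity by (12). The residue theorem and (10) give

$$\frac18\le I(a)-I(a+L)=\sum_{j=0}^{L-1}\Big[G(a+j+\tfrac14)-G(a+j+\tfrac34)\Big]\le\frac{2L}{k-1}.$$

Hence $k\le16L+1=O(N^2)$. ∎

*Proof of Theorem 3(b).* Choose distinct reals $q_0,\dots,q_N$ in the required order. By Lemma 4, the vector $(2q_\delta-q_{\delta-1}-q_{\delta+1})_{\delta=1}^{N-1}$ is a nonnegative combination of finitely many vectors (9), say with coefficients $\alpha_i$. For a large $\lambda$, take $\lfloor\lambda\alpha_i\rfloor$ rows of the $i$th type.

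Add the two single rows with $b=0$, which make the range exactly $\{0,\dots,N\}$. Then add single rows of one sign until the move has total zero. Choose their $b$ so large that together they contribute at most $1$ to each coordinate of (2). The resulting move has span $k$ and the required entries.

The second differences of $\log p(\delta)-\lambda q_\delta$ are now bounded independently of $\lambda$. So $\log p(\delta)-\lambda q_\delta$ is an affine function of $\delta$ plus an error bounded independently of $\lambda$.

Let the leaves be uniform and independent of each other and of the hub. Multiplying the probability of the hub state with counts $(\delta,0)$ by $r>0$, and renormalizing, multiplies $p(\delta)$ by $r^\delta$ up to a constant. Choose $r$ to cancel the slope of the affine function. For large $\lambda$, the values $p(\delta)$ are then ordered as the $q_\delta$ are. ∎

## 6 Discussion

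The degree of a move is no obstacle to an exact Gibbs step: for any move of span $k$, setting aside at most $k+1$ extreme values leaves a log-concave distribution. Our results concern a single step, and do not address which moves connect the posterior's support or how fast the resulting chain mixes. The examples in Theorems 2(b) and 3(b) use variables with many states, so better bounds may hold when all state spaces are small.
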